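# Almost All Local Minima of a Two-Layer ReLU Network Miss a Target Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the squared loss of a two-layer ReLU network with $d$ neurons and $d$ Gaussian inputs, fitted to a target network with orthonormal neurons. Several families of local minima are known, among them the *hidden* ones, and these recover every target neuron up to sign. We determine all local minima for large $d$ and count them: there are $(1.15\ldots+o(1))\,d^{3/4}\,2^d\,d!$. All but a fraction $O(d^{-3/4})$ belong to a new class. In this class one target neuron is asymptotically orthogonal to every trained neuron, the isotropy group is not maximal, and the loss tends to $0.1533\ldots$. Hidden and non-hidden minima turn out to be the two ends of a single family, and the hidden ones have asymptotically the largest loss of any local minimum.

## 1. Introduction

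How many local minima does the loss of a neural network have, and what has a network sitting at one of them learned? A standard model for these questions is

$$\mathcal L(W)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{l=1}^d\sigma(w_l\cdot x)-\sum_{j=1}^d\sigma(x_j)\Big)^2\Big],\qquad \sigma(t)=\max\{0,t\},\tag{1}$$

where $w_1,\dots,w_d$ are the rows of $W\in\mathbb R^{d\times d}$. By rotation invariance and homogeneity, (1) covers every orthonormal target, as well as trained second-layer weights that are positive.

Safran and Shamir [10] certified spurious minima for $6\le d\le20$. Arjevani and Field observed that the minima found numerically are highly symmetric, a phenomenon they called least symmetry breaking [2]. They used it to construct infinite families of minima [3, 4, 5]. Along *type II* families the loss tends to zero, and along *type I* families it tends to $\frac12-\frac1\pi$. Gradient methods appear never to find type I minima. Arjevani [1] therefore calls them *hidden*, and asks what sets them apart. Huang, Loureiro and Sarao Mannelli [7] proposed, from a block ansatz and simulations, a classification by the number of neurons anti-aligned with the target.

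These constructions all postulate a symmetry, so they cannot tell whether the list is complete. Global descriptions are available for two neurons [9], and for planar targets when a skip connection is added [14]. See [13] for the low-loss regime and [5, 11] for the effect of extra neurons.

We give the complete list for large $d$. It shows that the known and proposed families account for a vanishing fraction of the local minima (Table 1).

- Every local minimum is either *regular* or *defective* (Theorem 1). A regular minimum recovers all target neurons up to sign. A defective one misses exactly one. No symmetry is assumed.
- We determine which of these occur (Theorem 2). A nearly balanced sign pattern carries two regular minima. Defective minima exist when the number of reversed neurons lies in an explicit window of width of order $d^{1/4}$.
- Almost all local minima are defective (Corollary 1). So, contrary to the strict form of least symmetry breaking, their isotropy is not maximal.
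- Hidden minima are asymptotically the worst local minima (Corollary 2).

| Class | Reversed neurons $p$ | Isotropy | Limiting loss | Number $/\,(2^dd!)$ |
|---|---|---|---|---|
| Regular, first branch | $0,\dots,d$ | $\Delta(S_p\times S_{d-p})$ | from $0$ to $\frac12-\frac1\pi$ | $\sim1$ |
| Regular, second branch | within about $0.0066\,d$ of $d/2$ | $\Delta(S_p\times S_{d-p})$ | $\approx0.1428$ at $p=d/2$ | $\sim1$ |
| Defective | $\frac d2-(0.253\ldots)\sqrt d+O(d^{1/4})$ | $\Delta(S_p\times S_{d-1-p}\times S_1)$ | $\approx0.1534$ | $\approx1.15\,d^{3/4}$ |

*Table 1. The local minima of $\mathcal L$ for large $d$.*

The main difficulty is to exclude minima far from the signed permutation matrices. The closest precedent is maximization of the $\ell^4$ norm over the orthogonal group [12]. There Jin [8] excluded spurious maxima by a rank-two rotation at a largest non-unit entry. Step 5 of Appendix C and Section D.1 use relatives of that rotation. Here, however, $W$ is not orthogonal, and at a defective minimum its $d-1$ recovered rows are nearly singular on the recovered coordinates.

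## 2. Framework: masses, directions and a planar problem

The group $S_d\times S_d$ permutes rows and columns and preserves $\mathcal L$. The *isotropy group* of $W$ is its stabilizer, and $\Delta H=\{(g,g):g\in H\}$. Matrix norms are Frobenius norms unless marked otherwise. Proofs are deferred to the appendices.

### 2.1. The loss

Put

$$\gamma=\tfrac\pi2-1,\qquad q=1-\gamma,\qquad \alpha=\tfrac1{2\gamma},\qquad \kappa=\sqrt{q-\gamma^2},$$

$$\psi(x)=\arcsin x-x,\qquad h(x)=\int_0^x\psi,\qquad g(x)=\tfrac12x^2+h(x).$$

Write $w_l=a_lu_l$ with *mass* $a_l=|w_l|$, and let $U$ have rows $u_l$. Set $c_{lm}=u_l\cdot u_m$, $h_l=\sum_jh(U_{lj})$, $b=\sum_l w_l$ and $\tau=d-\sum_l a_l$. Split $\sigma$ into its linear and even parts, as in [13], and use the arc-cosine kernel [6]. This gives

$$E:=2\pi\mathcal L=\tfrac\pi4|b-\mathbf 1|^2+\tfrac12\tau^2+E_0,$$

$$E_0=\tfrac\gamma2\sum_l(a_l^2+1)+\sum_{l<m}a_la_m\,g(c_{lm})-\sum_la_l\big(\tfrac12+h_l\big).\tag{2}$$

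Reversing a neuron affects only the term involving $b$.

### 2.2. The planar problem

For $\mu\in[-1,1]$ let $\mu'=\sqrt{1-\mu^2}$ and

$$F_\mu(A,B)=\gamma(1-\mu)+\tfrac12A^2+\tfrac14(A^2+B^2-1)^2+\tfrac\gamma2\big[(A-\mu')^2+(B-\mu)^2\big].$$

Call a critical point *admissible* if its Hessian is positive semidefinite. Define $\mu_*=0.0132\ldots$ by

$$\mu_*^2=\max_{-q\le x\le0}\frac{x^2\big[(x+q)(1+x)^2-\gamma^2\big]}{\gamma^2(1+2x)}.$$

**Lemma 1.** *$F_\mu$ has one admissible point if $|\mu|>\mu_*$ and two otherwise. They are nondegenerate, except for one of the two when $|\mu|=\mu_*$. Their values lie in $[0,2\gamma]$. The value $0$ occurs exactly for $\mu=1$, and the value $2\gamma$ exactly for $\mu=-1$.*

Let $\varepsilon\in\{\pm1\}^d$ have $p$ negative entries. Put $\delta=\varepsilon/\sqrt d$, $\nu=\mathbf 1/\sqrt d$ and $\mu=\delta\cdot\nu=1-2p/d$. Define unit vectors $\delta',\nu'$ by $\nu=\mu\delta+\mu'\delta'$ and $\nu'=\mu\delta'-\mu'\delta$. For $v=A\nu+B\nu'$ let

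$$W_{\varepsilon,v}=\operatorname{diag}(\varepsilon)\big[I+\delta(\nu-\delta)^\top+\delta'(v-\delta')^\top\big],$$

where the last term is omitted if $\mu=\pm1$.

## 3. Main results: classification and count of the local minima

**Theorem 1.** *For large $d$, every local minimum $W$ of $\mathcal L$ is, after permuting rows and columns, of one of two kinds. The $o(1)$ terms are uniform in $W$.*

**A.** *(Regular.) $W$ is fixed by $\Delta(S_p\times S_{d-p})$, and*
$$\|W-W_{\varepsilon,v}\|=o(1),\qquad \mathcal L(W)=\tfrac1{2\pi}F_\mu(A,B)+o(1).$$
*Here $\varepsilon$ has $p$ negative entries, and $(A,B)$ is admissible for a parameter $\mu+o(1)$.*

**B.** *(Defective.) $W$ is fixed by $\Delta(S_p\times S_{d-1-p}\times S_1)$. For some $\varepsilon\in\{\pm1\}^{d-1}$ with $p=d/2+o(d)$ negative entries,*
$$w_l=\varepsilon_le_l+o(1)\quad(l<d),\qquad w_d=-\alpha\,(\varepsilon,0)/\sqrt d+o(1),$$
$$\mathcal L(W)=\tfrac1{2\pi}\big[2\gamma-\tfrac34\gamma^2+\tfrac\gamma2(1-\alpha^2)\big]+o(1).$$
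*In particular, every neuron has correlation $o(1)$ with the target neuron $e_d$.*

To say which of these occur, define

$$\mu_0=\frac{\sqrt{6-5\gamma}-\sqrt{2-\gamma}}{2\gamma},\qquad K_\pm=\frac14\pm\frac{\gamma\kappa}2-\frac{\kappa^2}4\Big(\frac1{\sqrt{2-\gamma}}+\frac1{\sqrt{6-5\gamma}}\Big),\qquad \vartheta_\pm=\frac{8K_\pm^{3/2}}{3\gamma\kappa\sqrt\alpha}.$$

Numerically $\mu_0\approx0.506$, $K_+\approx0.306$, $K_-\approx0.122$, $\vartheta_+\approx2.62$ and $\vartheta_-\approx0.66$.

**Theorem 2.** *Fix $\epsilon>0$ and let $d$ be large. Each sign vector carries at most two minima of the form given in Theorem 1. More precisely:*

**A.** *A vector $\varepsilon\in\{\pm1\}^d$ carries at least one regular minimum. It carries exactly one if $|\mu|\ge\mu_*+\epsilon$, and exactly two if $|\mu|\le\mu_*-\epsilon$.*

**B.** *Let $N=d-1$. For $\varepsilon\in\{\pm1\}^N$ put $\mu=1-2p/N$ and $\vartheta=N^{1/4}(\sqrt N\mu-\mu_0)$. Then $\varepsilon$ carries two defective minima if $|\vartheta|\le\vartheta_--\epsilon$, one if $\vartheta_-+\epsilon\le|\vartheta|\le\vartheta_+-\epsilon$, and none if $|\vartheta|\ge\vartheta_++\epsilon$.*

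**Corollary 1.** *$\mathcal L$ has $(2+o(1))\,2^dd!$ regular and $(C+o(1))\,d^{3/4}2^dd!$ defective local minima, where*
$$C=(\vartheta_++\vartheta_-)\,e^{-\mu_0^2/2}/\sqrt{2\pi}=1.15\ldots$$

*Proof.* Almost all sign vectors have $|\mu|<\mu_*/2$, and the rows can be ordered in $d!$ ways. This gives the first count. For the second, there are also $d$ choices of the missed neuron. By the de Moivre–Laplace theorem, the fraction of the $2^{d-1}$ sign vectors with $|\vartheta|\le t$ is asymptotic to $2t\,d^{-1/4}e^{-\mu_0^2/2}/\sqrt{2\pi}$. ∎

Theorem 1 and Lemma 1 also give the following.

**Corollary 2.** *Every local minimum has $\mathcal L\le\frac12-\frac1\pi+o(1)$. Along a sequence of local minima, the loss tends to $\frac12-\frac1\pi$ if and only if $p/d\to1$, and to $0$ if and only if $p/d\to0$.*

Type I minima have $d-p$ bounded and type II minima have $p$ bounded. They are thus the two ends of the first regular branch.

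## 4. Concluding remarks and future work

Defective minima arise from a degeneracy of the balanced sign patterns. At $\mu=0$ the recovered neurons can collectively tilt towards a missed target neuron at no cost. Doing so vacates the direction $\varepsilon$, which the remaining neuron occupies. The missed target attracts that neuron only to fourth order, and a force of order $d^{-1/2}$ suffices to hold it in place.

Both type I and type II minima form an exponentially small fraction of all minima. This suggests that in high dimension gradient descent from a random initialization finds neither. We do not prove this, since our results concern the landscape and not basins of attraction. The threshold on $d$ is not explicit. Wider networks and second-layer weights of both signs are not treated.

## Appendix A. Proof of Lemma 1

With $x=A^2+B^2-q$, the critical points satisfy $(1+x)A=\gamma\mu'$ and $xB=\gamma\mu$. For $\mu=0$ they are the nondegenerate minima $(\gamma,\pm\kappa)$ and a saddle with $B=0$, $x<0$. For $\mu\ne0$ they correspond to the roots $x\ge-q$ of

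$$\chi(x)=\frac{\gamma^2\mu'^2}{(1+x)^2}+\frac{\gamma^2\mu^2}{x^2}-x-q.$$

The Hessian has a positive first diagonal entry and determinant $-x(1+x)\chi'(x)$.

On $(0,\infty)$ the function $\chi$ decreases and has one root, which is a nondegenerate minimum. On $[-q,0)$ it is strictly convex, positive near both ends, and increasing in $\mu^2$. So it has two roots there, a double root, or none, according as $|\mu|$ is less than, equal to, or greater than $\mu_*$. Of two roots, the larger is a minimum and the smaller a saddle.

The global minimum lies between $\gamma(1-\mu)$ and $\min_\pm F_\mu(0,\pm1)=\gamma(2-\mu-|\mu|)$. The upper bound is strict unless $\mu'=0$. At a negative root we have $|\mu|\le\mu_*$, $A>0.57$ and $A^2+B^2<q$. Substituting gives $F_\mu<1<2\gamma$. ∎

## Appendix B. First and second variations

It suffices to treat an arbitrary sequence of local minima with $d\to\infty$, and we pass to subsequences freely. All $O$ and $o$ terms are uniform in the neuron indices.

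Put $\beta(x)=\psi(x)/x$ and $\varphi(x)=x\arcsin x$. The power series of $\arcsin$ shows that $\beta/x^2$ and $(\psi'-\beta)/x^2$ increase with $|x|$, and that

$$\psi'\ge(3+0.9x^2)\beta,\qquad(1-\alpha)\,x\psi\le h\le\tfrac14x\psi.\tag{3}$$

With $s=\sqrt{1-x^2}$ we also have

$$s|\psi|\le0.1,\qquad s^2\beta\le0.0577,\qquad\psi'\ge21\beta^2.\tag{4}$$

To check (4), put $y=\frac{1-s}{1+s}$. Then $\psi'=\frac{2y}{1-y}$, and $\beta=\frac23y-\frac2{15}y^2+\frac2{35}y^3-\cdots$ is at most the sum of its first three terms. This reduces (4) to polynomial inequalities on $[0,1]$.

Let $\psi$ act entrywise, and define

$$r_l=u_l\cdot\psi(u_l),\quad\omega_l=\sum_{m\ne l}a_m\varphi(c_{lm}),\quad n_l=r_l-\omega_l,\quad\lambda=\tfrac\pi2(b-\mathbf 1),\quad V=\operatorname{diag}(\sqrt a)\,U.$$

The function $E$ is $C^2$ where no row vanishes, since its only singular terms are of third order in an angle. Below, terms with denominator $\sqrt{1-c^2}$ have numerator $O(1-c^2)$, and are read as $0$ when $|c|=1$. The stationarity equations are

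$$\gamma a_l+\sum_{m\ne l}a_mg(c_{lm})+\lambda\cdot u_l=\tfrac12+h_l+\tau,\tag{5}$$

$$\sum_{m\ne l}a_m\arcsin(c_{lm})\,u_m+n_lu_l=\psi(u_l)-\lambda+(\lambda\cdot u_l)u_l.\tag{6}$$

A *variation* is a family $\xi_l=t_l+\rho_lu_l$ with $t_l\perp u_l$, normed by $\|\xi\|^2=\sum a_l|\xi_l|^2$. It moves $u_l$ along a geodesic with velocity $t_l$, and $a_l$ linearly with velocity $2\rho_la_l$. Differentiating (2) twice gives

$$\ddot E=Q(\xi)+\tfrac\pi2|\dot b|^2+\dot\tau^2+\lambda\cdot\ddot b,\qquad|\ddot b|=O(\|\xi\|^2).$$

Here, with $c=c_{lm}$ and $\dot c=t_l\cdot u_m+t_m\cdot u_l$,

$$\begin{aligned}Q(\xi)={}&\mathcal N(t)+4\gamma\sum_l a_l^2\rho_l^2-\sum_la_l\Big[\sum_j\psi'(U_{lj})t_{lj}^2+4\rho_l\,\psi(u_l)\cdot t_l\Big]\\&+\sum_{l<m}a_la_m\Big[\frac{\dot c^2}{\sqrt{1-c^2}}+4(\rho_l+\rho_m)\,\dot c\arcsin c+8\rho_l\rho_m\,g(c)\Big],\end{aligned}\tag{7}$$

$$\mathcal N(t)=\sum_la_ln_l|t_l|^2+\sum_{l\ne m}a_la_m\arcsin(c_{lm})\,t_l\cdot t_m.$$

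**Lemma 2.** *At a local minimum no row vanishes. The quantities $a_l$, $\omega_l$, $\tau$ and $\|V\|_{\rm op}$ are $O(1)$. Moreover $|\lambda|=O(d^{-1/2})$ and $\tau\ge-o(1)$.*

*Proof.* Let $\Phi(w)$ be the $L^2$ inner product of the residual in (1) with $\sigma(w\cdot x)$. Rescaling $W$ shows $\sum_l\Phi(w_l)=0$, so $2\mathcal L=-\sum_j\Phi(e_j)$. If a row vanishes, perturbing it shows $\Phi\ge0$, so $\mathcal L=0$. This is impossible, because the target has kinks on $d$ distinct hyperplanes.

Move $u_l$ alone, and average $\ddot E\ge0$ over an orthonormal basis of $u_l^\perp$. This gives
$$\omega_l+\lambda\cdot u_l\le\gamma+\tfrac\pi2a_l+\tfrac{d-\tau}{d-1}.$$
If $\tau>0$ then some $a_l\le1$, and (5) with $g\le\varphi$ gives $\tau=O(1)$. Next sum (5) with weights $a_l$:
$$\tfrac1\pi|\lambda|^2-\tfrac\pi4d\le\lambda\cdot b\le(d-\tau)(\gamma+\tau).$$
Hence $\tau=O(1)$ in all cases, and $\Lambda:=1+|\lambda|=O(\sqrt d)$. By (5), $a_l$ and $\omega_l$ are $O(\Lambda)$.

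Let $s_1=\|V\|_{\rm op}$. Equation (6) reads
$$(VV^\top+R)V=\operatorname{diag}(\sqrt a)\,\psi(U)-\sqrt a\,\lambda^\top,$$
where $R_{lm}=\sqrt{a_la_m}\,\psi(c_{lm})$ and $R_{ll}=n_l-a_l-\lambda\cdot u_l$. Since $|\psi(x)|\le\gamma x^2$, Schur's test gives $\|R\|_{\rm op}=O(\Lambda)$, and bounds the first term on the right by $\gamma s_1$. Thus
$$\|VV^\top V+\sqrt a\,\lambda^\top\|_{\rm op}=O(\Lambda s_1).$$
Apply this to a top singular vector and project orthogonally to $\sqrt a$. Since $|V^\top\sqrt a|/|\sqrt a|=|b|/\sqrt{d-\tau}=O(1)$, we get $s_1^2=O(\Lambda)$. Therefore $\sqrt d\,|\lambda|=O(\Lambda^{3/2})$. As $\Lambda=O(\sqrt d)$, this forces $\Lambda=O(1)$, and then $|\lambda|=O(d^{-1/2})$.

Finally, averaging (5) over $l$ and using $h_l\le\gamma-\frac12$ gives $\tau\ge-o(1)$. ∎

**Lemma 3.** *If $\|\xi\|=O(1)$ and $|\dot b|+|\dot\tau|=o(\sqrt d)$, then $Q(\xi)\ge-o(1)$.*

*Proof.* The form $Q$ is uniformly bounded. For the singular terms, note that $(t_l\cdot u_m)^2\le(1-c_{lm}^2)|t_l|^2$, and that the neurons with $|c_{lm}|>\frac12$ have total mass $O(\omega_l)$. The terms with $\psi'(U_{lj})$ are treated in the same way. The rest follows from Lemma 2 and Cauchy–Schwarz.

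Now cancel $\dot\tau$ by adding a constant to all $\rho_l$. Then cancel $\dot b$ by adding $(y-(y\cdot u_l)u_l)/d$ to each $t_l$, for a suitable $y$. Both corrections have norm $o(1)$, and afterwards $0\le\ddot E=Q+o(1)$. ∎

## Appendix C. Every entry is close to $0$ or $\pm1$

**Proposition 1.** *Every entry of $U$ is $o(1)$ or $\pm1+o(1)$, and $\omega_l=o(1)$. If a column contains an entry $\pm1+o(1)$, then the rest of that column has norm $o(1)$.*

In this appendix, relations between bounded scalars are understood in the limit. Every variation we use has $\dot b,\dot\tau=O(1)$, because $\sum_la_lU_{lj}=b_j=O(1)$. So Lemma 3 gives $Q\ge0$.

Fix a neuron $i$ and drop its index. Let $c=u\cdot e>0$ be its largest entry in absolute value, where $e=\pm e_j$. Put
$$s=\sqrt{1-c^2},\qquad\beta=\beta(c),\qquad r'=r-c^2\beta\ge0,\qquad f=\beta-r=s^2\beta-r'\ge0.$$
For $l\ne i$ put $\kappa_l=u_l\cdot u$ and $x_l=u_l\cdot e$. We have $|\psi(u)-ru|^2\le r(\beta-r)$. This is at most $c^2s^2\beta^2$ if $c^2\ge\frac12$, and is always at most $0.01$ by (4).

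Choose a unit vector $z$ orthogonal to the other $d-1$ neurons, with $\zeta=z\cdot u\ge0$. Put $z'=z-\zeta u$ and $\omega'=\sum_{l\ne i}a_l\kappa_l^2/\sqrt{1-\kappa_l^2}$. Since $\zeta^2\le1-\kappa_l^2$, we have $\zeta\omega'\le\omega$. By (6), $\psi(u)\cdot z'=-\zeta\omega$. By (3) and Cauchy–Schwarz, for any $t$,

$$r\sum_j\psi'(u_j)t_j^2\ge3\,(\psi(u)\cdot t)^2.\tag{8}$$

### Step 1: $\omega\le\frac{12}{11}r$

The variation $\xi_i=z'$ gives $r[\zeta\omega+(r-\omega)(1-\zeta^2)]\ge3\zeta^2\omega^2$, with the bracket nonnegative. If $r=0$ this forces $\omega=0$. Otherwise, using $\omega-r\le\omega^2/4r$,
$$\omega-r\le\zeta\omega-\tfrac{11}4\zeta^2\omega^2/r\le r/11.$$

Put $\bar a=(\frac12+\tau)/\gamma\ge\alpha$. By (5), $a+\sum_l a_lg(\kappa_l)/\gamma=\bar a+h_i/\gamma$. Using $g\le\varphi/2$, $r\le\gamma$ and (3), we get for every neuron

$$a\ge\alpha(1-\omega)+0.217\,r,\qquad a\ge\tfrac12+\alpha n,\qquad a\ge\alpha-0.677\,\omega\ge0.454.\tag{9}$$

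### Step 2: $|c_{lm}|\le\frac12$ for $l\ne m$

Suppose the largest overlap is $|c_{il}|=\sin\theta$ with $\theta>\pi/6$. Label the pair so that $a\ge a_l$. By (6), $a\theta\zeta=|\psi(u_l)\cdot z|\le0.1$. Take $\xi_i=z'/a$ and $\xi_l=-\operatorname{sgn}(c_{il})\,z/a_l$. Then (7) and (8) give

$$2\theta\le\frac na+\frac{n_l}{a_l}+\zeta^2\Big[\frac{\omega'-n-3\omega^2/r}a+2\theta+2\tan\theta+\frac a{a_l}\Big(\frac1{\cos\theta}-\frac{3a\theta^2}\gamma\Big)\Big].$$

Suppose $\theta\ge1.2$. Then $n,n_l\le0.064$, both $\zeta$ and $\zeta a/a_l$ are at most $0.184$, and $\zeta\le\cos\theta$. These give $2\theta(1-\zeta^2)\le1.1$, which is false.

Suppose $\theta\le1.2$. Then $\omega'\le\omega\tan\theta/\theta\le2.15\,\omega$, so the first term in the bracket is nonpositive. Maximizing the last term over $a$, the bracket divided by $\theta^2$ is at most
$$\frac2\theta+\frac{2\tan\theta}{\theta^2}+\frac{0.105}{\theta^4\cos^2\theta}.$$
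This function is convex and is below $9.9$ at $\pi/6$ and at $1.2$. Hence
$$\pi/3\le n/a+n_l/a_l+0.099/a^2.$$

Now $n\le\gamma-\frac\pi{12}a_l\le0.452$, and likewise for $n_l$. If either is negative, (9) bounds the right side by $0.99$. Otherwise their mean $\bar n$ satisfies $\bar n\le\gamma-\frac\pi{12}(\frac12+\alpha\bar n)$, so $\bar n\le0.358$. By concavity the right side is at most
$$\frac{2\bar n}{\frac12+\alpha\bar n}+\frac{0.099}{(\frac12+\alpha\bar n)^2}.$$
This increases with $\bar n$ and is at most $1.03<\pi/3$, a contradiction.

### Step 3: two estimates

*A bound for $Q$.* Put $\Delta_{lm}=\xi_l\cdot u_m+\xi_m\cdot u_l$. Expand $\mathcal N(\xi)$ and use (6). Then (7) becomes

$$\begin{aligned}Q={}&\mathcal N(\xi)+4\gamma\sum_l a_l^2\rho_l^2-\sum_l a_lT_l\\&+\sum_{l<m}a_la_m\big[(1+\beta)\Delta_{lm}^2+(\psi'-\beta)\dot c^2+(8h-4c_{lm}\psi)\rho_l\rho_m\big],\end{aligned}$$

with the functions evaluated at $c_{lm}$. Here, with the functions evaluated at $U_{lj}$,

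$$\begin{aligned}T_l&=\sum_j\psi'\,t_{lj}^2+2\rho_l\,\psi(u_l)\cdot t_l+r_l\rho_l^2\\&=\tfrac23r_l\rho_l^2+\sum_j\big[(\psi'-3\beta)t_{lj}^2+3\beta\,(t_{lj}+\tfrac13\rho_lU_{lj})^2\big].\end{aligned}$$

We have $\dot c^2\le\frac{11}7\Delta_{lm}^2+\frac{11}4c_{lm}^2(\rho_l+\rho_m)^2$. So Step 2 gives

$$Q\le\mathcal N(\xi)+4\gamma\sum_l a_l^2\rho_l^2+\sum_{l<m}a_la_m\big(1+\beta(c_{lm})+0.676\,c_{lm}^2\big)\Delta_{lm}^2+\sum_l a_l\big(0.6\,\omega_l\rho_l^2-T_l\big).\tag{10}$$

By Step 1, each term of the last sum is nonpositive. The two middle sums, taken over any set of neurons, are at most $0.61\sum_{l,m}a_la_m\Delta_{lm}^2$ over that set.

*A bound for the column.* With sums over $l\ne i$, let
$$X=\frac1a\sum a_lx_l^2,\qquad K=\frac1a\sum a_lx_l\psi(x_l),\qquad D=\sum a_lx_l\arcsin\kappa_l.$$
The $e$-component of (6) gives $D=c(\omega+f)$, and

$$\sum_{l\ne i}a_ln_lx_l^2+\sum_{l\ne m;\ l,m\ne i}a_la_m\arcsin(c_{lm})x_lx_m=a(K-cD).\tag{11}$$

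Put $S=a(c^2+X)\le|V^\top Ve|$. On $[-\frac12,\frac12]$ we have $|\psi|\le0.091\varphi$ and $g\ge0.836\,\gamma\varphi$. Sum the $e$-component of (6) against $a_lx_l$ over all $l$, with $x_i=c$. This gives
$$S^2\le\sum_la_lx_l^2\big(a_l+1.091\,\omega_l-r_l+\beta(x_l)\big).$$
For $l\ne i$, (3), (5) and Step 1 give $a_l+1.091\omega_l-r_l\le\bar a\le a+\omega-0.217r$. Therefore
$$S^2\le S(a+1.091\omega+f)+a(K-0.217\beta X).$$
Since $a+\omega\ge\alpha$, it follows that

$$X\le s^2+\frac{1.091\,\omega+f}a+1.142\,(K-0.217\beta X)_+.\tag{12}$$

### Step 4: $\omega\le\frac52s^2\beta$

We have $r\le\beta$, and $r'\le\beta s^4/c^2$ when $c^2\ge\frac12$. So for $c^2\le0.62$ the claim follows from Step 1. Let $c=\cos\theta$ with $\theta\le0.67$, and suppose $\omega>\frac52s^2\beta$. Then
$$w:=(\omega+f)/\beta>w_0:=s^2(3.5-\tan^2\theta).$$

Since $\psi(u)\cdot z'=-\zeta\omega$ and $\omega>0$, we have $z'\ne0$. Put $y=z'/|z'|$ and $\ell=\zeta^2\omega/|z'|^2$. Then $|Vy|^2\le\ell$. Also $\ell\omega=(\psi(u)\cdot y)^2\le c^2s^2\beta^2$, so $\ell\le0.4c^2\beta$.

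Take $\xi_i=ty$ and $\xi_l=-x_ly$, with $t\in\mathbb R$. By (8), (10) and (11),
$$0\le K-cD-2tD+nt^2+1.22\,\ell\,(2X+t^2)-7.5\,s^2\ell t^2.$$
The coefficient of $t^2$ is at most $\beta(w_1-w)$, where $w_1=1+(\frac12-3s^2)_+$. As $t$ is arbitrary and $D>0$, we get $w<w_1$ and
$$c^2\beta w\le(K+0.976\,c^2\beta X)(1-w/w_1).$$

By Step 2 and the triangle inequality on the sphere, $|x_l|\le\sin(\theta+\frac\pi6)$. So $K\le\beta_*X$, where $\beta_*=\beta(\sin(\theta+\frac\pi6))$. By (9), $a\ge\alpha+0.217\beta-\alpha\beta w$. Inserting (12) gives $1\le\Phi_1\Phi_2$, where

$$\Phi_1=\frac{0.976+\beta_*/(c^2\beta)}{\big(1-1.142(\beta_*-0.217\beta)_+\big)\big(1-\frac27\tan^2\theta\big)},\qquad\Phi_2=\Big(\frac27+\frac{1.091\,\beta}{\alpha+0.217\beta-\alpha\beta w}\Big)\Big(1-\frac w{w_1}\Big).$$

The factor $\Phi_1$ increases with $\theta$. The factor $\Phi_2$ increases with $\beta$ and $w_1$, and decreases with $w$ because $\alpha\beta w_1<\alpha$. As $\theta$ grows, $\beta$ and $w_1$ decrease and $w_0$ increases. So on any interval of $\theta$, the factor $\Phi_2$ is at most its value at the left endpoint with $w=w_0$. Direct evaluation gives these upper bounds.

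| $\theta$ | 0 | .06 | .15 | .23 | .30 | .37 | .45 | .55 | .67 |
|---|---|---|---|---|---|---|---|---|---|
| $\Phi_1$ | | 1.093 | 1.171 | 1.309 | 1.511 | 1.806 | 2.336 | 3.55 | 6.97 |
| $\Phi_2$ | .909 | .850 | .750 | .645 | .535 | .403 | .238 | .083 | |

Each value of $\Phi_2$ times the next value of $\Phi_1$ is less than $1$. This is a contradiction.

By (4) and (9), all neurons now satisfy
$$\omega_l\le0.1443,\qquad a_l\ge0.778,\qquad|c_{lm}|\le0.43.$$

### Step 5: an entry that is largest in its row and in its column has $c\in\{0,1\}$

Suppose $0<c<1$ and $|x_l|\le c$ for all $l$. Take
$$\xi_i=e-cu+\rho u,\qquad\xi_l=-x_lu,\qquad\rho=D/(1.2a)\in[0,c].$$
We bound the terms of (10).

- By (11), $\mathcal N(\xi)=a(K+r'-\omega-2\rho D+n\rho^2)$.
- We have $\Delta_{il}=-(c-\rho)\kappa_l$ and $\kappa_l^2\le\omega/0.778$. So the pairs $(i,l)$ contribute at most $a(c-\rho)^2(\omega+0.87\omega^2)$.
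- The middle sums over the other neurons contribute at most $1.22\,(aX\omega+D_0^2)$. Here $D_0=\sum a_lx_l\kappa_l$, and $|D_0|\le D+0.091c\omega\le1.091D$.
- Neuron $i$ contributes $4\gamma a^2\rho^2+a(0.6\omega\rho^2-T_i)$, where $T_i\ge\psi'(c)s^4+3c^2r'+2\rho cf+r\rho^2$.
- For $l\ne i$, the $e$-component in the second formula for $T_l$ gives
$$T_l-0.6\,\omega_l\rho_l^2\ge x_l\psi(x_l)\big[0.9x_l^2(c-x_l\kappa_l)^2+3(c-\tfrac23x_l\kappa_l)^2\big].$$
The bracket is smallest when $|x_l|=c$ and $x_l\kappa_l=0.43c$. So it is at least $\Gamma:=1.52c^2+0.29c^4$.

Bound $0.87(c-\rho)^2\omega^2$ by $0.87c^2\omega^2$. The remaining terms containing $\rho$ total at most $-4a\rho D+2.4a^2\rho^2=-\frac53D^2$. Together with $1.22D_0^2$ this is at most $-0.21D^2$. Since $K\le\beta X$, the last term of (12) is at most $0.895K$. Writing $y=c^2$ and collecting terms,

$$\psi'(c)s^4+(3y-1)r'\le(1.16-\Gamma)K+\omega\big[0.22s^2+(1.57-0.53y)f+(1.72+0.6y)\omega\big].\tag{13}$$

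Let $y_1\in(0.675,0.676)$ be the value of $y$ at which $\Gamma=1.16$.

*Case $y\ge y_1$.* Here $\beta\ge0.1735$. By Step 4 and $f\le s^2\beta$, the right side of (13) is at most $(17.1+0.55/\beta)\beta^2s^4<21\beta^2s^4$. This contradicts (4).

*Case $y\le y_1$.* Here $\beta\le0.258y$, and $\omega+f\le\frac{12}{11}\beta$ by Step 1. So (12) gives $X\le s^2+1.53\beta+0.895\beta X$. Hence $X\le1$ and $K\le\beta$. Put $t=r'/\beta\in[0,1-y]$, so that $\omega\le\frac{12}{11}\beta(y+t)$. Then (3) and (13) give
$$(3+0.9y)(1-y)^2+(3y-1)t-(1.16-\Gamma)-(y+t)(0.24+0.42y)\le0.$$
The left side is affine in $t$. Its values at $t=0$ and $t=1-y$ are
$$1.84-3.82y+1.07y^2+0.9y^3\qquad\text{and}\qquad0.6-1.51y^2+0.9y^3.$$
Both decrease on $[0,0.676]$ and are positive at $0.676$. This is again a contradiction.

### Proof of Proposition 1

Suppose a column has an entry whose square exceeds $\frac12$. The largest entry of that column is then also largest in its row, so it equals $\pm1$ by Step 5. Step 4 gives $\omega=0$, and (12) with $K\le\beta(\frac12)X$ gives $X=0$. So the rest of that row and column vanishes.

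If the largest remaining entry were nonzero, it would be largest in its row and column, contradicting Step 5. Finally, Step 4 gives $\omega_l=0$ for every $l$. ∎

## Appendix D. Proof of Theorem 1

Permute the rows so that the entries near $\pm1$ are diagonal entries $U_{ll}$, $l\in M$, with signs $\varepsilon_l$. Let $J$ be the complement of $M$, and put $\varepsilon_l=1$ on $J$. Replace $u_l$ by $\varepsilon_lu_l$. Then $b=\sum\varepsilon_la_lu_l$, and $\lambda$ becomes $\varepsilon_l\lambda$ in (5) and (6).

By (5), $a_l=\bar a+o(1)$ on $J$ and $a_l=a_M+o(1)$ on $M$, where $a_M=\bar a+1-\alpha$. The average mass tends to $1$, so $a_M\le1.13$.

### D.1. The set $J$ is bounded

*At most one singular value of $V$ is below $\sqrt{0.1}$.* This statement does not depend on the signs, so we check it with the original ones. If it fails, there are unit vectors $y$ and $y'\perp\sqrt a$ with $|Vy|^2,|V^\top y'|^2\le0.1$. Take $\xi_l=y'_l\,y/\sqrt{a_l}$. By (9), $a_l-n_l\ge q-o(1)$. So (10) gives $Q\le0.1-q+0.244+o(1)<0$, contrary to Lemma 3.

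Let $P$ be the coordinate projection onto $M$, and put
$$G=UU^\top-I,\qquad\mathfrak D=\|G\|+\|P(U-I)\|,\qquad\Sigma=\sum_{l,j\in J}U_{lj}^4.$$
For $l\in M$ we have $\psi(u_l)-r_lu_l=\gamma(e_l-u_l)+o(|e_l-u_l|)$. So (6) and Proposition 1 give

$$G\operatorname{diag}(a)U+\gamma P(U-I)=-\varepsilon\lambda^\top+o\big(1+\mathfrak D+\|U_{JM}\|+\sqrt\Sigma\big).\tag{14}$$

Write $\approx$ for equality up to $O(1)+o(\mathfrak D+\|U_{JM}\|+\sqrt\Sigma)$ in norm.

The rows of (14) indexed by $J$, together with the singular value bound, give $G_{J\cdot}\approx0$. Multiplying (14) on the left by $U^\top\operatorname{diag}(a)$ and taking skew parts gives $PU\approx(PU)^\top$. So $U_{MJ}\approx0$, and $U_{MM}\approx H$, its symmetric part. The $M\times M$ block of (14) becomes
$$(H-I)\big(a_M(H^2+H)+\gamma\big)\approx0.$$
The second factor is at least $\gamma-a_M/4>0$, so $H\approx I$. Then $G_{JM}\approx0$ gives $U_{JM}\approx0$. Altogether,

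$$\mathfrak D+\|U_{JM}\|=O(1)+o(\sqrt\Sigma).\tag{15}$$

Suppose $|J|\to\infty$, and let $Z=U_{JJ}$. Since $\Sigma=o(|J|)$, (15) gives $\|Z\|^2\sim|J|$. Cauchy–Schwarz then gives $\Sigma\ge1-o(1)$. Hence $ZZ^\top$ and $Z^\top Z$ are $I+O(\sqrt\Sigma)$.

Let $\Pi$ project $\mathbb R^J$ onto $b_J^\perp$. For $l,j\in J$ let
$$\Omega_{lj}=Z_{lj}\,\Pi\,(e_jZ_l^\top-Z_le_j^\top)\,\Pi,$$
where $Z_l$ is a row of $Z$. Rotating all neurons by $\exp(t\Omega_{lj})$ preserves $b$, the masses and the overlaps. So $\ddot E\ge0$ implies
$$a_l\,\psi'(Z_{lj})\,(e_j^\top\Omega_{lj}Z_l)^2\le\operatorname{tr}(\Omega_{lj}^\top\Omega_{lj}\Psi),\qquad\Psi=U_{\cdot J}^\top\operatorname{diag}(a)\,\psi(U_{\cdot J}).$$
We sum this over $l,j\in J$.

*The right side.* Entries in the columns $J$ are $o(1)$. So $\|\Psi\|=o(\sqrt\Sigma)$ and $\operatorname{tr}\Psi=(\bar a/6+o(1))\Sigma$. Moreover
$$\sum\Omega_{lj}^\top\Omega_{lj}=\Pi\,(Z^\top D_1Z+D_2-D_3^\top Z-Z^\top D_3)\,\Pi.$$
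Here $D_1$ and $D_2$ are diagonal, with entries $\sum_jZ_{lj}^2|\Pi e_j|^2$ and $\sum_lZ_{lj}^2|\Pi Z_l|^2$, and $D_3$ has entries $O(Z_{lj}^2)$. Since $I-\Pi$ has rank at most one, this matrix is $2I+O(\sqrt\Sigma)$. The right side therefore sums to $(\bar a/3+o(1))\Sigma$.

*The left side.* Fix $\epsilon>0$. Outside $O_\epsilon(\Sigma)$ rows and columns, $|(I-\Pi)e_j|$, $|(I-\Pi)Z_l|$ and $\big||Z_l|-1\big|$ are all below $\epsilon$. For such $l,j$ we have $e_j^\top\Omega_{lj}Z_l=(1+O(\epsilon))Z_{lj}$. Each excluded row or column contributes $o(1)$ to $\Sigma$. As $\psi'(x)\ge x^2/2$, the left side sums to at least $(\bar a/2-o(1))\Sigma$.

This is a contradiction. Hence $|J|=O(1)$, $\mathfrak D=O(1)$, $\tau=o(1)$, $a_M\to1$ and $\bar a\to\alpha$.

By (5), the vector $(\gamma(a_l-1)-\tau)_{l\in M}$ has norm $o(1)$. Summing its entries gives $\tau=o(d^{-1/2})$. Therefore $\sum_{l\in M}(a_l-1)^2=o(1)$.

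### D.2. Reduction to the plane

Define $\delta,\nu\in\mathbb R^M$ and $\mu$ from $(\varepsilon_l)_{l\in M}$ as in Section 2.2. Let $Y=PU$ and $S=Y^\top Y$. From $b=\mathbf 1+o(1)$ and (14),

$$Y^\top\delta=\nu+o(1),\qquad(P-\delta\delta^\top)\,Y(S-q)=\gamma(P-\delta\delta^\top)+o(1).\tag{16}$$

Multiply the second equation on the left by its transpose. With $y=(S-q)\nu$, the result factors as
$$\big[(S-q)^2+(S-q)+\gamma\big](S-I)=yy^\top-\gamma^2\delta\delta^\top-\gamma^2(I-P)+o(1).$$
The first factor is at least $\gamma-\frac14>0$.

Choose a plane $\mathcal P\subset\mathbb R^M$ containing $\delta$ and $Py$. From now on, $\Pi$ projects onto the orthogonal complement of $\mathcal P$ in $\mathbb R^M$. Then $S\Pi=\Pi+o(1)$, and $\Pi y=0$ gives $\Pi\nu=o(1)$. Now (16) gives $Y\Pi=\Pi+o(1)$, and so $\Pi Y=\Pi S+o(1)=\Pi+o(1)$.

Let $\delta'\perp\delta$ be a unit vector in $\mathcal P$. For some $v\in\mathcal P\oplus\mathbb R^J$, and with $x=|v|^2-q$, we obtain

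$$Y=\Pi+\delta\nu^\top+\delta'v^\top+o(1),\qquad(v\cdot\nu)\nu+xv=\gamma\delta'+o(1).\tag{17}$$

The rows $u_l$, $l\in J$, are asymptotically orthonormal. They have entries $o(1)$ and satisfy $Yu_l=o(1)$. So in the limit they lie in $\mathcal P$ and are orthogonal to $\nu$ and $v$. There are two cases.

- $J=\emptyset$. Then (17) is, in the limit, the critical point equation of $F_\mu$.
- $J$ is a single index, say $d$. Then $u_d=\pm\nu'+o(1)$ and $v\cdot\nu'\to0$. By (17), $\mu\to0$.

If $|\mu|\to1$, then $F_\mu$ has a unique critical point and $v=\delta'+o(1)$, so the choice of $\delta'$ is immaterial. Otherwise we may take $\mathcal P=\operatorname{span}(\delta,\nu)$, and $\delta'$ has entries $O(d^{-1/2})$.

### D.3. The Hessian

The following holds at any matrix within $o(1)$ of $W$ that has $\lambda,\tau=o(1)$. Every row of $\nabla E$ is $o(1)$ there. So the Euclidean Hessian agrees with $\ddot E$ up to $o(\|\xi\|^2)$. Let $T$ have rows $\sqrt{a_l}\,t_l$. Then $\dot b/\sqrt d=T^\top\delta+o(\|\xi\|)$, and (7) gives
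$$Q=4\gamma\sum a_l^2\rho_l^2+\mathcal H(T)+o(\|\xi\|^2),$$
$$\mathcal H(T)=\tfrac12\|TV^\top+VT^\top\|^2+\big\langle T,(VV^\top-\operatorname{diag}(a)+\gamma P)\,T\big\rangle.$$

On the subspace $T^\top\delta=0$, the limit of $\mathcal H$ splits into three blocks.

1. On $\Pi T\Pi$ it is at least $\gamma\|\Pi T\Pi\|^2$.
2. Write the mixed part as $\delta'k^\top+e_dk_0^\top+T_1$, where $k,k_0$ lie in the range of $\Pi$ and $T_1=\Pi T(I-\Pi)$. On it $\mathcal H$ is at least
$$x|k|^2+\gamma\|T_1\|^2+|k+T_1v|^2+|k_0+\sqrt\alpha\,T_1u_d|^2.$$
The terms with $k_0$ are absent if $J=\emptyset$. Minimizing the first three terms over $T_1$ leaves $|k|^2(x^2+x+\gamma)/(1+x)$. So this block is uniformly positive definite.
3. The *core* is $(I-\Pi)T(I-\Pi)$. If $J=\emptyset$, then $\mathcal H$ on the core is the Hessian of $F_\mu$.

The term $\frac\pi2|\dot b|^2$ penalizes $T^\top\delta$ with a weight tending to infinity. We conclude:

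**(H)** *The Hessian of $E$ is uniformly positive on directions whose core is $o(\|\xi\|)$. If $J=\emptyset$ and $v$ tends to a nondegenerate minimum of $F_\mu$, it is uniformly positive on all directions.*

Conversely, suppose $|\mu|\not\to1$, and let $z\in\mathcal P\oplus\mathbb R^J$. The matrix $T=\delta'z^\top$ is within $o(1)$ of one that comes from a variation. So Lemma 3 gives $\mathcal H(T)\ge-o(1)$. If $J=\emptyset$, this says that the limit of $v$ is admissible.

If $J=\{d\}$, the choice $z=e_d$ gives $x+2v_d^2\ge0$ in the limit. By (17), $xv_d=0$ and $(1+x)\,v\cdot\nu=\gamma$. If $v_d=0$, these give $0\le x\le\gamma^2-q<0$. Hence $x=0$, and

$$v=\gamma\nu\pm\kappa e_d+o(1),\qquad u_d=\pm\nu'+o(1),\qquad a_d=\alpha+o(1).\tag{18}$$

### D.4. Symmetry and loss

Let $W'$ be obtained from $W$ by a simultaneous row and column transposition of two indices in $M$ with the same sign. Then $\|W-W'\|=o(1)$. Along the segment from $W$ to $W'$, the vector $\lambda$ is affine and $\tau$ has second derivative $o(1)$. So (H) applies on the whole segment.

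The difference $W-W'$ is odd under the transposition, while $\delta,\delta'$ and $e_d$ (if $J=\{d\}$) are fixed. If $|\mu|\not\to1$, the entries of $\delta$, $\delta'$ and of the unmatched row are $o(1)$, so the core of this direction is negligible. If $|\mu|\to1$, the limit of $v$ is nondegenerate. Either way, $E$ would be strictly convex on the segment if $W\ne W'$. Both endpoints are critical, so $W=W'$. This proves the claims on isotropy.

For $J=\emptyset$, use $h(1)-h(\cos\theta)=\frac\gamma2\theta^2-\frac13\theta^3+O(\theta^4)$ in (2). With $\zeta_l=|a_l-1|+|u_l-e_l|+|G_{l\cdot}|$,

$$E_0=\tfrac\gamma2|a-\mathbf 1|^2+\tfrac14\|UU^\top-I\|^2+\tfrac\gamma2\|U-I\|^2+O\Big(\sum_l\zeta_l^3\Big).\tag{19}$$

By (17) this equals $F_\mu(A,B)+o(1)$, which proves part A. The sign of $u_d$ and the value of the loss in part B are obtained in Section E.1. ∎

## Appendix E. Proof of Theorem 2

### E.1. Defective minima

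By Appendix D, a defective minimum lies in the fixed space of $\Delta(S_p\times S_{N-p}\times S_1)$. It is near one of the four points (18), and $\mu$, $b-\mathbf 1$ and $\tau$ are $o(1)$. The Hessian does not couple the fixed space to its orthogonal complement, and by (H) it is positive definite on the complement. So it suffices to work in the fixed space, which has dimension $11$.

*Coordinates.* Put $\eta=N^{-1/2}$. Take $z,v,u\in\operatorname{span}(\nu,\nu',e_d)$ with $|u|=1$, and scalars $a,R_\pm$. Set
$$Y=P+\delta(z-\delta)^\top+\delta'(v-\delta')^\top,\qquad w_l=\varepsilon_l(1+\eta R_{\varepsilon_l})\frac{Y_l}{|Y_l|},\qquad w_d=au.$$
Write $Y_l=e_l+\eta k_{\varepsilon_l}$ and $c=u\cdot e_d$. Near (18) we have $k_\pm\ne0$.

The two sign classes have sizes $(1\pm\mu)/2\eta^2$. Off-diagonal entries and overlaps within $M$ are $\eta^2$ times analytic functions. Those involving the index $d$ are $\eta$ times analytic functions. The angle between $Y_l$ and $e_l$ is analytic and equals $\eta|k_\pm|(1+O(\eta^2))$. Hence $E_0$ extends analytically in the coordinates and in $(\mu,\eta)$ near $(0,0)$. Let $\langle\cdot\rangle$ denote the average over the two classes, weighted by size. As in (19),

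$$E_0=\tfrac\gamma2\langle R^2\rangle+\mathcal G-\tfrac\eta3\langle|k|^3\rangle+O(\eta|R|+\eta^2),$$

$$\begin{aligned}\mathcal G={}&\tfrac14\big[(|z|^2-1)^2+2(z\cdot v)^2+(|v|^2-1)^2\big]+\tfrac\gamma2\big[|z-\delta|^2+|v-\delta'|^2\big]\\&+\tfrac a2\big[(z\cdot u)^2+(v\cdot u)^2\big]+\tfrac\gamma2(a^2+1)-a\big(\tfrac12+h(c)\big).\end{aligned}$$

The definitions of $b$ and $\tau$ give
$$z=\nu+\eta\,(e_d-au+b-\mathbf 1)+O(\eta|R|+\eta^2),\qquad\langle R\rangle=\eta\,(1-a-\tau).$$
By the implicit function theorem we may use $(b-\mathbf 1,\ \tau,\ R_+-R_-)$ as coordinates in place of $(z,R_\pm)$. In these coordinates $E$ itself is analytic.

*The limit.* At $\mu=\eta=0$ we have $z=\delta'=\nu$ and $\nu'=-\delta$. The first line of $\mathcal G$ becomes
$$2\gamma-\tfrac34\gamma^2+\tfrac12(v\cdot\nu-\gamma)^2+\tfrac14(|v|^2-q)^2.$$
Fix a small $c$. Then $E$ is minimized over the other ten coordinates at $b=\mathbf 1$, $\tau=0$, $R=0$, and
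$$u=ce_d+\varsigma\sqrt{1-c^2}\,\nu',\qquad v=\gamma\nu+\varsigma'\kappa\big(\sqrt{1-c^2}\,e_d-\varsigma c\,\nu'\big),\qquad a=\alpha+h(c)/\gamma.$$
The signs $\varsigma,\varsigma'$ label the four points (18). Each of these minima is nondegenerate, because $\nu,v,u$ are linearly independent. The minimum value is
$$2\gamma-\tfrac34\gamma^2+\tfrac\gamma2(1-\alpha^2)-\tfrac\alpha{24}c^4+O(c^6).$$
This gives the loss stated in Theorem 1B.

For small $\mu$ and $\eta$, minimizing over the same ten coordinates defines an analytic function $\mathcal E(c;\mu,\eta)$. Its local minima in $c$ correspond exactly to the nearby local minima of $E$ in the fixed space.

*First-order terms.* The derivatives of $\mathcal E$ in $\mu$ and $\eta$ equal those of $E$ at the minimizer. Put $B=v\cdot\nu'=-\varsigma\varsigma'\kappa c$. At the minimizer,
$$\nabla_z\mathcal G=\gamma(v+\nu+\nu'),\qquad|k_+|^2=2-\gamma+2B,\qquad|k_-|^2=6-5\gamma-2B.$$
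Therefore $\partial_\mu\mathcal E=-\gamma(1+B)$, and
$$\partial_\eta\mathcal E=\gamma(\varsigma'\kappa-\varsigma a)\sqrt{1-c^2}-\tfrac16\big[(2-\gamma+2B)^{3/2}+(6-5\gamma-2B)^{3/2}\big].$$
Expand in $c$ and drop the terms independent of $c$:
$$\mathcal E=-\tfrac\alpha{24}c^4+K\eta c^2+\varsigma\varsigma'\gamma\kappa\,(\mu-\mu_0\eta)\,c+O(c^6+\eta|c|^3+\mu^2+\eta^2).$$
The remainder is analytic. Here $K=K_{-\varsigma'}>0$ if $\varsigma=1$, and $K=K_{-\varsigma'}-\frac12<0$ if $\varsigma=-1$.

*Conclusion.* At a local minimum, $\partial_c^2\mathcal E\ge0$ gives $c^2=O(\eta+\mu^2)$. Then $\partial_c\mathcal E=0$ gives $c=O(\sqrt\eta)$ and $\mu-\mu_0\eta=O(\eta^{3/2})$. Put $c=\sqrt\eta\,y$, and note that $\mu-\mu_0\eta=\eta^{3/2}\vartheta$. The function $(\mathcal E-\mathcal E|_{c=0})/\eta^2$ converges, locally uniformly with all derivatives, to
$$-\tfrac\alpha{24}y^4+Ky^2\pm\gamma\kappa\vartheta y.$$

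For $K<0$ this quartic is strictly concave. So $\varsigma=1$ and $u_d=-\delta+o(1)$, which completes Theorem 1B.

For $K=K_\pm$, the local maximum value of $2Ky-\frac\alpha6y^3$ is $\frac83K^{3/2}/\sqrt\alpha=\gamma\kappa\vartheta_\pm$. So the quartic has exactly one local minimum if $|\vartheta|<\vartheta_\pm$, and that minimum is nondegenerate. If $|\vartheta|>\vartheta_\pm$, it has no critical point with nonnegative second derivative. At $|\vartheta|=\vartheta_\pm$ the degenerate critical point has nonzero third derivative, so a small perturbation has at most one local minimum. This proves part B.

### E.2. Regular minima

*Uniqueness.* Suppose two local minima have the same $\varepsilon$ and the same nondegenerate limit $v$. They are $o(1)$ apart, so they coincide by (H), as in Section D.4.

It remains to consider the degenerate admissible point at $|\mu|=\mu_*$. Along the curve $(A,B)=(\gamma\mu'/(1+x),\ \gamma\mu/x)$ we have $\nabla F_\mu=\chi(x)\,(A,B)$. Since $\chi''>0$, the third derivative of $F_\mu$ in the null direction is nonzero. The coordinates of Section E.1, without the unmatched neuron, exhibit $E$ as an analytic perturbation of $F_\mu$ plus a positive definite quadratic form. So at most one local minimum lies nearby.

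*Existence.* Let $v$ converge to a nondegenerate admissible point. The rows of $W_{\varepsilon,v}$ have norm $1+O(1/d)$. So a multiple $W_0=(1+O(1/d))W_{\varepsilon,v}$ has $\tau=0$ and $b=\mathbf 1+o(1)$.

Suppose $\|W-W_0\|=\varrho$ and $E(W)\le E(W_0)$. Then $|b-\mathbf 1|=O(1)$, so $U^\top\delta=\nu+o(1)$. On the affine space $U^\top\delta=\nu$, the polynomial in (19) is stationary at $a=\mathbf 1$, $U=\operatorname{diag}(\varepsilon)W_{\varepsilon,v}$. Its Hessian in $U$ there is $\mathcal H$, which is uniformly positive by Section D.3. Also $\sum_l\zeta_l^3=O(\varrho^3)+o(1)$. Hence, for a constant $c_0>0$,
$$E(W)\ge E(W_0)+c_0\varrho^2-O(\varrho^3)-o(1).$$
If $\varrho\to0$ slowly enough, this is a contradiction. So the minimum of $E$ on the ball of radius $\varrho$ about $W_0$ is attained in the interior, and is a local minimum. Together with Lemma 1, this proves part A. ∎
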